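# On the Sensitivity of a Mixed $H_2/l_1$ Optimisation Problem and Its Dual

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper studies how the solution of the general discrete-time single-input single-output (SISO) mixed $H_2/l_1$ control problem responds to errors in the data of the $H_2$ channel. As usual, the zeros of the $l_1$ channel are assumed to lie in the open unit disk. Let $\kappa_N$ be the worst-case Lipschitz constant, in the $l_1$-norm, of the optimal closed-loop map and its dual variable when the Youla parameter is truncated at order $N$. It is shown that $\kappa_N$ is bounded if and only if the $H_2$ channel has no zero on the unit circle and every nonzero zero of the $l_1$ channel has an argument that is a rational multiple of $\pi$. The same condition decides whether the untruncated problem has a finite constant. A unit circle zero in the $H_2$ channel forces growth of order at least $N^{1/3}$. Without such a zero, $\kappa_N$ has the exact order $\sqrt{\log^* N}$ for almost every $l_1$ channel with a non-real zero, where $\log^*$ is the iterated logarithm.

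**Keywords**: Optimal control, mixed $H_2/l_1$ control, duality theory, sensitivity, linear recurrences.

## I. INTRODUCTION

The Youla parameterisation [6] makes every closed-loop map of a stabilised plant an affine function of one stable parameter $Q$. A design with several specifications thereby becomes a convex problem involving several norms. In mixed $H_2/l_1$ control, the $H_2$-norm of a map $T_2-V_2Q$ is minimised under a bound on the $l_1$-norm of a map $T_1-V_1Q$.

Voulgaris [12] solved the SISO problem in finitely many steps when the two maps coincide. For the related $l_1/H_2$ problem, Salapaka, Dahleh and Voulgaris [8] proved that the solution is continuous in the constraint level. Wu and Chu [14] treated two different maps by converging lower and upper approximations. Multivariable problems were studied with zero interpolation in [4] and without it in [9]. Wu, Chen and Chu [13] then identified the dual of the general SISO problem as the limit of the duals of its approximations.

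The main result of [13] concerns optimal values. Its motivation, however, is that numerical errors should not spoil the recovered design. It is therefore natural to seek a stronger result, namely that the primal and dual *solutions* are stable under data errors, uniformly in the truncation order $N$. For errors in $T_2$ measured in the $H_2$-norm this is automatic, because projection onto a convex set is nonexpansive. The $l_1$-norm, which measures the peak effect of an error on the output, has no such property, and we know of no uniform estimate for it. The closest results in spirit are the mesh-independent maximum norm bounds for least-squares spline projections of Demko [3] and Shadrin [11].

This paper determines exactly when the stronger result holds. Let $\kappa_N$ be the worst-case $l_1$ Lipschitz constant of the solution with respect to $T_2$, and let the zeros of $V_1$ lie in the open unit disk. There are three cases.

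1. If $V_2$ has a zero on the unit circle, then $\kappa_N$ grows like a power of $N$, with exponent between $1/3$ and $1/2$.
2. If $V_2$ has no such zero and all zeros of $V_1$ have arguments in $\pi\mathbb Q$, then $\kappa_N$ is bounded.
3. Otherwise $\kappa_N\to\infty$. The growth is $o(\sqrt{\log N})$ if $V_1$ has algebraic coefficients, and it has the exact order $\sqrt{\log^*N}$ if $V_1$ is generic in the sense of section III.

For example, take $V_2=1$. Then $\kappa_N$ is bounded for $V_1=\lambda^2-0.5\lambda+0.25$, but has the order $\sqrt{\log^*N}$ for $V_1=\lambda^2-0.6\lambda+0.25$. Both polynomials have zeros of modulus $1/2$.

The third case comes from a counting problem. By a theorem of Schmidt [10], a decaying solution of a fixed linear recurrence takes the exact value $1$ a bounded number of times, whatever its initial condition. For generic recurrences with a root of irrational angle, we show that it can lie between $1$ and $2$ in modulus on the order of $\log^*N$ times in $N$ steps, and no more.

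## II. Notation and mathematical preliminaries

Sequences are real and indexed by $\mathbb Z$. A causal transfer function $G=\sum_{t\ge0}G(t)\lambda^t$ is identified with its impulse response, extended by zero, and products are convolutions. We write $\|x\|_{p,S}$ for the $l_p$-norm of $x$ restricted to $S$, and $p'$ for the conjugate exponent.

For a matrix $P$, $\|P\|$ is the induced $l_1$-norm. For symmetric $P$ it equals the induced $l_\infty$-norm, and $\|\psi\psi^T\|=\|\psi\|_1\|\psi\|_\infty$.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $V_1$ and $V_2$. The notation $a\asymp b$ means $cb\le a\le Cb$. The number $\log^*x$ counts the logarithms needed to bring $x$ to at most $1$.

A rational function $F$ without poles on the unit circle has exponentially decaying Laurent coefficients there, so it acts boundedly on every $l_p$. If it has no zeros on the circle either, then $\|Fx\|_p\asymp\|x\|_p$, uniformly in $p$.

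Call $\theta$ *Diophantine* if $|\sin q\theta|\ge cq^{-C}$ for all integers $q\ge1$, with constants depending on $\theta$. Almost every $\theta$ has this property. Three published results will be used.

*Lemma 1:*

(a) (Baker [1, Theorem 3.1].) If $e^{i\theta}$ is algebraic and not a root of unity, then $\theta$ is Diophantine.

(b) (Schmidt [10].) Suppose that no ratio of two distinct characteristic roots of a nonzero complex linear recurrence sequence is a root of unity. Then the number of its zeros in $\mathbb Z$ is bounded in terms of its order alone.

(c) (Evertse [5, Theorem 2].) Fix a number field with normalised absolute values, a finite set $\Sigma$ of places containing the archimedean ones, a place $v_0\in\Sigma$, an integer $J$ and $\eta>0$. There is $c>0$ such that all integers $x_1,\dots,x_J$ of the field with no vanishing nonempty subsum satisfy

$$|x_1+\dots+x_J|_{v_0}\prod_{j}\prod_{v\in\Sigma}|x_j|_v\ \ge\ c\,X^{-\eta}\max_j|x_j|_{v_0}.$$

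Here $X$ is the largest modulus of a conjugate of any $x_j$.

*Lemma 2:* Fix algebraic numbers $\zeta_1,\dots,\zeta_s$ of modulus one, an integer $J$ and $\eta>0$. Let

$$D=\sum_{j\le J}a_j\zeta_1^{k_{j1}}\cdots\zeta_s^{k_{js}},$$

with integers $H\ge2$, $|a_j|\le H^J$ and $|k_{ji}|\le H$. Then $D=0$ or $|D|\ge ce^{-\eta H}$, where $c$ depends only on the fixed quantities.

*Proof:* Suppose that $D\ne0$, and discard a maximal vanishing subsum. Choose a positive integer $q$ such that all $q\zeta_i^{\pm1}$ are algebraic integers. Let the $x_j$ be the remaining terms multiplied by $q^{sH}$.

Let $\Sigma$ consist of the archimedean places and those dividing $q$. Then $q$ and the $\zeta_i$ are $\Sigma$-units, so $\prod_{v\in\Sigma}|x_j|_v\le H^C$. Also $\max_j|x_j|\ge q^{sH}$ and $X\le e^{CH}$. Apply lemma 1(c) at the given complex embedding, with a sufficiently small exponent. ∎

## III. Mixed $H_2/l_1$ optimisation problem

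As in [13], let $V_1$ and $V_2$ be real monic polynomials of degrees $m$ and $n$, with all zeros $\lambda_i$ of $V_1$ in the open unit disk. The problem is

$$\min_{Q\in l_1}\|T_2-V_2Q\|_2^2\qquad\text{s.t.}\quad\|T_1-V_1Q\|_1\le\gamma. \tag{1}$$

Its variable $N$-truncation adds the restriction $\deg Q\le N$, and $N=\infty$ will mean (1) itself. The extra bound on $\|Q\|_1$ used in [13] is implied by the constraint.

The feasible set is bounded in $l_1$ and closed under coordinatewise limits. Hence a minimiser exists whenever the problem is feasible, and it is unique by strict convexity. Denote the optimal map $T_2-V_2Q$ by $\Phi_N(T_2)$. In the duals derived in [13], the optimal multiplier of the $H_2$ channel is $y_2^*=-2\Phi_N$. The following number therefore measures both primal and dual sensitivity:

$$\kappa_N=\sup\frac{\|\Phi_N(T_2)-\Phi_N(T_2')\|_1}{\|T_2-T_2'\|_1}. \tag{2}$$

The supremum is over $T_2\ne T_2'$ in $l_1$, and over all $T_1\in l_1$ and $\gamma$ for which the problem of order $N$ is strictly feasible.

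A factor $\lambda^j$ of $V_1$ can be removed without changing (2), so we assume $V_1(0)\ne0$. A zero $ae^{i\theta}$ has a *rational angle* if $\theta/\pi\in\mathbb Q$, and an *irrational angle* otherwise. Call $V_1$ *generic* if each zero with an irrational angle

- is simple,
- has a Diophantine angle, and
- shares its modulus with no zero other than its conjugate.

Away from multiple zeros, the real zeros together with the moduli and angles of the others are smooth local coordinates. Thus almost every $V_1$ is generic and has irrational angles at all its non-real zeros. For algebraic coefficients the Diophantine condition is automatic, by lemma 1(a).

Let $\mathcal E$ be the space of real sequences on $\mathbb Z$ that are combinations of the modes $t^j\lambda_i^t$, with $j$ below the multiplicity of $\lambda_i$. A polynomial $\sigma$ has the form $V_1Q$ exactly when $\sigma\perp\mathcal E$. In that case $V_2Q=F\sigma$, where $F=V_2/V_1$.

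For a finite set $S$ and a sequence $\varepsilon$ supported on $S$, define

$$Y(S,\varepsilon)=\{\sigma\mid \operatorname{supp}\sigma\subset S,\ \sigma\perp\mathcal E,\ \langle\varepsilon,\sigma\rangle=0\}. \tag{3}$$

Let $P(S,\varepsilon)$ be the orthogonal projection onto $FY(S,\varepsilon)$. Call $\varepsilon$ a *sign pattern* if it equals $\pm1$ throughout $S$.

Let $K_N$ be the largest value of $\|P(S,\varepsilon)\|$ over sign patterns on sets $S\subset[0,N+m]$. Since $\mathcal E$ is shift invariant, any set of diameter at most $N+m$ may be used.

*Proposition 1:*

(a) For finite $N$, $\kappa_N\le1+\max\|P(S,\varepsilon)\|$, where $S\subset[0,N+m]$ and $\varepsilon$ is a sign pattern or zero. In particular, $\kappa_N\le1+\sqrt{N+n+1}$. Moreover, $\kappa_\infty\le\sup_{N<\infty}\kappa_N$.

(b) If $N<N'\le\infty$, then $\kappa_{N'}\ge K_N-1$.

*Proof:* (a) The optimal $V_2Q$ is the Euclidean projection of $T_2$ onto a polytope. This map is continuous and piecewise affine. On each piece, its linear part is the orthogonal projection onto the direction space of a face.

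The direction space at a feasible $Q$ corresponds to those $Q'$ for which $Q\pm sQ'$ are both feasible for small $s$. If the constraint is slack, it is $FY([0,N+m],0)$. If the constraint is active, it is $FY(S,\varepsilon)$, where $S$ and $\varepsilon$ are the support and signs of $T_1-V_1Q$ within $[0,N+m]$. Summing along a segment from $T_2$ to $T_2'$ proves the first bound. Each column of these projections has $l_2$-norm at most one and is supported in $[0,N+n]$, which gives the second bound.

Under strict feasibility, the truncated optimal values converge to the value of (1) [14]. By convexity,

$$\|\Phi_N-\Phi_\infty\|_2^2\le\|\Phi_N\|_2^2-\|\Phi_\infty\|_2^2\to0 .$$

Fatou's lemma gives the bound on $\kappa_\infty$.

(b) Let $(S,\varepsilon)$ attain $K_N$. We may assume that $\langle\varepsilon,\cdot\rangle$ does not vanish on $Y(S,0)$, at the cost of allowing $S\subset[0,N+m+1]$. Indeed, if it does vanish, add points with sign $+1$ until the dimension of $Y(S,0)$ first increases. The new direction is nonzero at the last point added, so one of the two signs at that point makes the functional nonzero. The space $Y(S,\varepsilon)$ is unchanged.

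Take $T_1=\varepsilon$ and $\gamma=|S|$. The problem of order $N'$ is then strictly feasible. Choose a polynomial $T_2^0$ such that

$$\langle T_2^0,V_2Q'\rangle=-\langle\varepsilon,V_1Q'\rangle\qquad\text{for all }Q'\in l_1 .$$

This is possible because the right side involves finitely many coefficients of $Q'$, and these are linear functions of finitely many coefficients of $V_2Q'$.

Put $P=P(S,\varepsilon)$ and $T_2=T_2^0+\Delta$, with $\|\Delta\|_1$ small. Define the polynomial $Q$ by $V_2Q=P\Delta$. Then $T_1-V_1Q$ has the sign pattern $\varepsilon$ and norm $\gamma$. We claim that $Q$ solves (1).

Let $Q+Q'$ be feasible, and put $\sigma=V_1Q'$. The constraint gives

$$\|\sigma\|_{1,S^c}\le\langle\varepsilon,\sigma\rangle=:\eta .$$

The restriction of $\sigma$ to $S$ thus violates the finitely many equations in (3) by at most $C\eta$. Hence $\sigma$ lies within $l_1$-distance $C_S\eta$ of $Y(S,\varepsilon)$, with $C_S$ depending on $(S,\varepsilon)$. For small $\Delta$, after enlarging $C_S$,

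$$\langle T_2-V_2Q,V_2Q'\rangle=-\eta+\langle(I-P)\Delta,F\sigma\rangle\le-\eta+C_S\|\Delta\|_1\eta\le0 .$$

This is the optimality condition. Since $\deg Q\le N'$, we obtain $\Phi_{N'}(T_2^0+\Delta)=T_2^0+(I-P)\Delta$ for all small $\Delta$, and (b) follows. ∎

## IV. Two estimates for the modes of the $l_1$ channel

Define

$$\nu_N=1+\max_{f\in\mathcal E}\#\{t\in[0,N+m]\mid 1\le|f(t)|\le2\}. \tag{4}$$

The upper estimate combines dominant roots with Baker's theorem, as in the work of Mignotte, Shorey and Tijdeman [7]. Here the estimate must be uniform over all real initial conditions.

*Lemma 3:* For $N\ge2$ the following hold.

(a) If all zeros of $V_1$ have rational angles, then $\nu_N\le C$.

(b) If $V_1$ is generic, then $\nu_N\le C\log^*N$.

(c) If $V_1$ has algebraic coefficients, then $\nu_N=o(\log N)$.

*Proof:* Choose $d\ge1$ such that $\lambda_i^d>0$ for every zero with a rational angle, and $\lambda_i^d=\lambda_j^d$ whenever $\lambda_i/\lambda_j$ is a root of unity. It suffices to count in each residue class modulo $d$. Reindexing such a class and grouping terms by modulus, write

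$$f(t)=\sum_{k\ge1}\rho_k^th_k(t),\qquad h_k(t)=\sum_i\pi_{ki}(t)\zeta_{ki}^t .$$

The $\rho_k<1$ are distinct, $|\zeta_{ki}|=1$, and the $\pi_{ki}$ are polynomials of degree below $m$. For fixed $k$, no ratio of distinct $\zeta_{ki}$ is a root of unity. Omit the groups that vanish identically. For real $t$, put

$$A_k(t)=\Big(\sum_i|\pi_{ki}(t)|^2\Big)^{1/2},\qquad E_k(t)=\rho_k^tA_k(t),\qquad E_0(t)=\rho_0=1 .$$

Remove the points within a large constant distance of the real part of any root of the polynomials $A_k^2$. This removes at most $C$ integers and leaves at most $C$ intervals. On these intervals $(\log E_k)'$ is close to $\log\rho_k$. Hence, for $k\ne l$, the derivative of $\log(E_k/E_l)$ has a fixed sign and modulus at least $c$.

Cut the intervals again at the zeros of the functions $\log(E_k/E_l)$. On each of the at most $C$ resulting intervals, one $E_k$ dominates the others:

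$$E_l(t)\le e^{-c\delta(t)}E_k(t)\qquad(l\ne k),$$

where $\delta(t)$ is the distance to the nearer endpoint.

If $k=0$, then $|f(t)|\ge1$ forces $\delta(t)\le C$. If $k\ge1$, then $|f(t)|\le2$ forces

$$|h_k(t)|\le Ce^{-c\delta(t)}A_k(t). \tag{5}$$

It remains to count the solutions of (5) in each half of such an interval.

(a) Each group has the single base $\zeta=1$, so $|h_k|=A_k\ne0$. Then (5) forces $\delta(t)\le C$.

(b) The only other possibility is that $h_k$ is a multiple of $\sin(t\theta-\varphi)$, with $\theta$ Diophantine. Let $\delta_1<\delta_2<\cdots$ be the values of $\delta$ at the solutions of (5). Comparing two successive solutions gives

$$|\sin((\delta_{j+1}-\delta_j)\theta)|\le Ce^{-c\delta_j},$$

and therefore $\delta_{j+1}\ge ce^{c\delta_j}$. Since $\delta_j\ge j-1$, we have $\delta_{j+2}\ge e^{\delta_j}$ for $j\ge C$. There are thus at most $C\log^*N$ solutions.

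(c) Move the origin to an integer nearest to the endpoint. Expand $h_k$ in the basis $v_1,\dots,v_s$ consisting of the sequences $t^j\zeta_{ki}^t$ with $j<m$, and scale its largest coefficient to modulus one. Absorbing a polynomial factor, (5) becomes $|h_k(t)|\le Ce^{-c|t|}$.

Fix $R>1$, and consider the solutions with $L\le|t|\le RL$. For any $s$ of them,

$$|\det(v_b(t_a))_{a,b}|\le C(RL)^Ce^{-cL}.$$

This determinant has the form in lemma 2, with $H\le CRL$. Taking $\eta$ sufficiently small in terms of $R$, we see that it vanishes whenever $L\ge L_0(R)$. The threshold $L_0(R)$ does not depend on $f$.

The vectors $(v_b(t))_b$ at these solutions therefore span a proper subspace. So one nonzero combination of the $v_b$ vanishes at all of them. By lemma 1(b) there are at most $C$ such solutions, with $C$ independent of $R$. Consequently

$$\nu_N\le C\big(L_0(R)+1+\log N/\log R\big).$$

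As $R$ is arbitrary, (c) follows. ∎

The lower estimate is a nested interval construction of the classical Liouville type. It shows that one damped sinusoid can nearly interpolate arbitrary magnitudes at sufficiently sparse times.

*Lemma 4:* Fix $\beta>1$, an angle $\theta\notin\pi\mathbb Q$, and an integer $\Lambda\ge2$ with $\beta^\Lambda\ge2$. For any $x_1,\dots,x_M\in[1/M,1]$, there are a phase $\varphi$ and integers $k_1=\Lambda M$ and $k_{i+1}\ge\Lambda k_i$ such that

$$x_i\le\beta^{k_i}|\sin(k_i\theta-\varphi)|\le3x_i\qquad(1\le i\le M). \tag{6}$$

If $\theta$ is Diophantine, one can also arrange that $\log^*k_M\le CM$, where $C$ depends on $\beta$, $\theta$ and $\Lambda$.

*Proof:* In $\mathbb R/\pi\mathbb Z$, let $I_i$ be the arc $k_i\theta+x_i\beta^{-k_i}[2,3]$. The $i$-th condition in (6) holds for every $\varphi\in I_i$.

Given $k_i$, choose $k_{i+1}\ge\Lambda k_i$ such that $6\beta^{-k_{i+1}}\le|I_i|$ and $k_{i+1}\theta$ lies in the first half of $I_i$. Density of the multiples of $\theta$ permits this. Then $I_{i+1}\subset I_i$, and any $\varphi\in I_M$ works.

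Let $\theta$ be Diophantine and $0<\ell<1$. By Dirichlet's theorem, some $q\le C/\ell$ has $q\theta$ within $\ell$ of $0$. This distance is at least $c\ell^C$. Stepping by $q$ shows that any $C\ell^{-C}$ consecutive multiples of $\theta$ meet every arc of length $\ell$. Since $|I_i|\ge e^{-Ck_i}$, we can take $k_{i+1}\le e^{Ck_i}$. Hence $\log^*k_{i+1}\le\log^*k_i+C$. ∎

## V. The sensitivity of the mixed $H_2/l_1$ problem

*Proposition 2:* If $V_2$ has no zero on the unit circle, then $\kappa_N\le C\sqrt{\nu_N}$.

*Proof:* Take $S$ and $\varepsilon$ as in proposition 1(a), and write $\nu=\nu_N$.

Let $f\in\mathcal E$ satisfy $\|f\|_{2,S}=1$. At most $\min(4^{i+1},\nu)$ points of $S$ satisfy $2^{-i-1}<|f|\le2^{-i}$. Summing over $i\ge0$ and using homogeneity gives

$$\|f\|_{1,S}\le C\sqrt\nu\,\|f\|_{2,S}\qquad(f\in\mathcal E). \tag{7}$$

Let $G_S$ be the principal submatrix of $F^TF$ indexed by $S$. Its entries decay exponentially away from the diagonal, and $G_S\ge cI$. We use the standard conjugation argument of [2]; see also [3]. Conjugating $G_S$ by $\operatorname{diag}(e^{\pm\eta t})$ changes it by $O(\eta)$ in the $l_2$ operator norm, uniformly in $S$. For a small fixed $\eta$ the conjugates therefore have uniformly bounded inverses, which gives

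$$|G_S^{-1}(t,t')|\le Ce^{-\eta|t-t'|}.$$

It follows that $\Theta=FG_S^{-1}$ satisfies $\|\Theta y\|_p\asymp\|y\|_p$ on $\mathbb R^S$. The orthogonal projection $\Theta F^T$ onto $F\mathbb R^S$ has norm at most $C$.

For $y,\sigma\in\mathbb R^S$ we have $\langle\Theta y,F\sigma\rangle=\langle y,\sigma\rangle$. Let $\Pi$ be the orthogonal projection onto $W=\Theta(\mathcal E|_S)$, and put $\xi=(I-\Pi)\Theta\varepsilon$. Then

$$P(S,\varepsilon)=\Theta F^T-\Pi-\xi\xi^T/\|\xi\|_2^2, \tag{8}$$

where the last term is absent if $\xi=0$.

By (7), $\|x\|_1\le C\sqrt\nu\|x\|_2$ on $W$. Applying this to the columns of $\Pi$ gives $\|\Pi\|\le C\sqrt\nu$.

Since $\xi\in F\mathbb R^S$, we have $\|\xi\|_1\le C\sqrt{|S|}\,\|\xi\|_2$. The last term of (8) thus has norm at most

$$C\sqrt{|S|}\,\|\xi\|_\infty/\|\xi\|_2 .$$

This is enough when $|S|\le C_1\nu$, for any fixed $C_1$. Otherwise, note that $\|\Theta\varepsilon\|_\infty\le C$. Pairing with unit vectors of $W$ gives $\|\Pi\Theta\varepsilon\|_2\le C\sqrt\nu$, whereas $\|\Theta\varepsilon\|_2\ge c\sqrt{|S|}$. For large $C_1$, we obtain $\|\xi\|_2\ge c\sqrt{|S|}$ and $\|\xi\|_\infty\le C\sqrt\nu$. All three terms of (8) therefore have norm at most $C\sqrt\nu$. ∎

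The next lemma turns prescribed magnitudes of a mode into a lower bound on $K_N$.

*Lemma 5:* Let $V_2$ have no zero on the unit circle. Let $A$ and $B$ be disjoint finite sets whose union has diameter at most $N+m$, and suppose that

$$\|g\|_{1,A}\le\tfrac14\|g\|_{\infty,B}\qquad\text{for all }g\in\mathcal E. \tag{9}$$

Let $A$ be partitioned into at most $2m+1$ nonempty sets $A_l$ of even size. Let $f\in\mathcal E$ satisfy $x_l/2\le|f|\le4x_l$ on $A_l$, with $x_l>0$, and let $f$ be nonzero at exactly $k\le m$ points of $B$. Put

$$w(u)=\max_l x_l|A_l|^u\qquad(0\le u\le1).$$

(a) If $k=1$, then $w(0)w(1)\le CK_Nw(1/2)^2$.

(b) There are at most $k$ positive functions $a_i$, each with affine logarithm, such that

$$c\,w(u)\le\max_ia_i(u)\le CK_Nw(u).$$

*Proof:* Let $\varepsilon=\operatorname{sgn}f$ on half of each $A_l$ and $\varepsilon=-\operatorname{sgn}f$ on the other half. Let $\varepsilon=1$ on $B$. On $Y=Y(A\cup B,\varepsilon)$ define

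$$\ell(\sigma)=\sum_{t\in A}f(t)\sigma(t),\qquad \omega(u)=\sup_{0\ne\sigma\in Y}\frac{\ell(\sigma)}{\|F\sigma\|_{p'}},\qquad u=\frac1p .$$

We first show that $\omega(u)\asymp w(u)$. The upper bound is Hölder's inequality.

For the lower bound, (9) and the Hahn–Banach theorem show that every $\tau\in\mathbb R^A$ extends to a sequence $\sigma\perp\mathcal E$, supported on $A\cup B$, with $\|\sigma\|_{1,B}\le\|\tau\|_\infty/4$. Let $\sigma_1$ extend $\operatorname{sgn}(f)1_{A_l}$, and let $\sigma_2$ extend a unit impulse in $A_l$. Then

$$|\langle\varepsilon,\sigma_1\rangle|\le\tfrac14,\qquad|\langle\varepsilon,\sigma_2\rangle|\ge\tfrac34 .$$

Thus $\sigma=\sigma_1+\alpha\sigma_2$ belongs to $Y$ for some $|\alpha|\le1/3$. It satisfies $\ell(\sigma)\ge x_l|A_l|/3$ and $\|\sigma\|_{p'}\le2|A_l|^{1-u}$, as required.

Let $\xi\in FY$ represent $\ell$, so that $\langle\xi,F\sigma\rangle=\ell(\sigma)$. Then $\omega(u)\le\|\xi\|_p$, with equality when $p=2$.

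Delete from $B$, one at a time, the $k$ points where $f\ne0$. On $Y$ we have $\ell(\sigma)=-\sum_Bf\sigma$, so $\ell$ vanishes on the last of the resulting spaces. Each deletion lowers the dimension by at most one. Hence $\xi=\sum_ic_i\psi_i$, with at most $k$ orthonormal vectors $\psi_i\in FY$ and $c_i\ne0$. Each $\psi_i\psi_i^T$ is the difference of two projections counted in $K_N$, and so

$$\|\psi_i\|_1\|\psi_i\|_\infty\le2K_N. \tag{10}$$

If $k=1$, this gives $\omega(0)\omega(1)\le2K_N\omega(1/2)^2$, which proves (a).

For (b), put $a_i(u)=|c_i|\,\|\psi_i\|_1^u\|\psi_i\|_\infty^{1-u}$. Then $\omega(u)\le\|\xi\|_p\le\sum_ia_i(u)$. In the other direction,

$$|c_i|=|\langle\xi,\psi_i\rangle|\le\omega(u)\|\psi_i\|_1^{1-u}\|\psi_i\|_\infty^u .$$

By (10), $a_i(u)\le2K_N\omega(u)$. ∎

*Proposition 3:* Let $V_2$ have no zero on the unit circle, and let $V_1$ have a zero with an irrational angle $\theta$. Then $K_N\to\infty$. If $\theta$ is Diophantine, then $K_N\ge c(\log^*N)^{1/(8m^2)}$ for large $N$.

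*Proof:* Let the zero have modulus $1/\beta$, and let $R\ge2$ be an integer. For $l=0,\dots,2m$, prescribe the magnitude $x_l=R^{-l^2}$ at $2R^{4ml}$ points. The total number of points is $M\asymp R^{8m^2}$.

Apply lemma 4, and put $A=\{-k_i\}$ and $f(t)=\beta^{-t}\sin(-t\theta-\varphi)$. Let $B$ consist of $m$ consecutive integers, placed a large constant distance to the left of $A$. These $m$ values determine each $g\in\mathcal E$, and $g$ decays geometrically to their right. So (9) holds.

For $i=0,\dots,2m$ we have

$$w(i/2m)\asymp\max_lR^{2li-l^2}=R^{i^2}.$$

In lemma 5(b), one function $a$ attains the maximum at three of these $2m+1$ arguments, say for $i_1<i_2<i_3$. Write $i_2=\alpha i_1+(1-\alpha)i_3$. Then

$$\alpha i_1^2+(1-\alpha)i_3^2=i_2^2+(i_2-i_1)(i_3-i_2)\ge i_2^2+1 .$$

Since $\log a$ is affine,

$$cR^{i_2^2+1}\le a(i_2/2m)\le CK_NR^{i_2^2}.$$

Thus $K_N\ge cR$ as soon as $N$ exceeds the diameter of $A\cup B$. For Diophantine $\theta$, lemma 4 shows that this happens when $\log^*N\ge CR^{8m^2}$. ∎

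To obtain the sharp exponent, the set $B$ is chosen so that lemma 5(a) applies.

*Proposition 4:* Let $V_2$ have no zero on the unit circle. Let $V_1$ be generic and have a zero with an irrational angle. Then $K_N\ge c\sqrt{\log^*N}$ for large $N$.

*Proof:* Choose $d$ such that $\lambda_i^d>0$ for all zeros with rational angles. Work on the progression $t=-dk$, using $k$ as the index. The restriction $\mathcal G$ of $\mathcal E$ to this progression has modes $k^j\beta_i^k$, where $\beta_i=\lambda_i^{-d}$.

Among the bases with irrational angles, let $\beta e^{\pm i\theta}$ have the least modulus. The angle $\theta$ is Diophantine. For any phase $\varphi$,

$$\mathcal G=\mathbb Rf\oplus\mathcal G_1\oplus\mathcal G_2,\qquad f(k)=\beta^k\sin(k\theta-\varphi).$$

Here $\mathcal G_1$ has the basis $\phi_1,\dots,\phi_s$. This consists of the modes $k^j\beta_i^k$ with $1<\beta_i<\beta$, in increasing order of growth, followed by $\phi_s(k)=\beta^k\cos(k\theta-\varphi)$. The space $\mathcal G_2$, of dimension $l\ge0$, consists of the modes with $|\beta_i|>\beta$. Let $|\cdot|_*$ be the maximum coefficient norm in these bases. Choose $\beta_->1$ below all the moduli $|\beta_i|$, and $\beta_+$ above them.

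Let $M$ be large and even, and let $\Lambda$ be a large integer to be fixed below. Apply lemma 4 to the following $M+2+s$ magnitudes, in this order: $1$ twice, $M^{-1/2}$ repeated $M$ times, and $1$ repeated $s$ times.

Let $A$ consist of the first $M+2$ resulting integers, and put $k^*=\max A$. Call the remaining integers $b_1<\dots<b_s$. Define

$$B_1=\{b_1,\dots,b_s\},\qquad B_2=\{b,\dots,b+l-1\},\qquad b=\Lambda b_s,$$

$$[g]=\max\big(\|g\|_{\infty,B_1},\ \beta^{-b}\|g\|_{\infty,B_2}\big).$$

We claim that, for large $\Lambda$, every $g=g_1+g_2\in\mathcal G_1\oplus\mathcal G_2$ satisfies

$$|g_1|_*+|g_2|_*\le C\beta_-^{-b_1}[g]. \tag{11}$$

The constants in the proof of this claim do not depend on $\Lambda$.

Consider the matrix $(\phi_i(b_j))$. By (6), $|\phi_s(b_j)|\ge\beta^{b_j}/2$, so up to a factor of two we may use $\beta^k$ for $|\phi_s(k)|$. With this convention, if $i<i'$ and $j<j'$, the ratio $\phi_{i'}/\phi_i$ is at least $\Lambda$ times larger at $b_{j'}$ than at $b_j$. Sorting a permutation by exchanging inversions shows that each non-diagonal term of the determinant is at most $2/\Lambda$ times the diagonal term in modulus.

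The determinant is therefore comparable to its largest term. By Cramer's rule, each entry of the inverse matrix is at most $C/\min_{i,j}|\phi_i(b_j)|$ in modulus. Hence

$$|g_1|_*\le C\beta_-^{-b_1}\|g_1\|_{\infty,B_1}. \tag{12}$$

If $l>0$, choose $\beta'>\beta$ below all the moduli occurring in $\mathcal G_2$. Running the recurrence of $\mathcal G_2$ backwards from $B_2$ gives, for large $\Lambda$,

$$|g_2|_*\le C\beta'^{-b}\|g_2\|_{\infty,B_2}\le C(\beta/\beta')^b\big([g]+|g_1|_*\big)\le C\beta_+^{-2b_s}\big([g]+|g_1|_*\big). \tag{13}$$

It follows that

$$\|g_1\|_{\infty,B_1}\le[g]+C\beta_+^{b_s}|g_2|_*\le C\big([g]+|g_1|_*\big).$$

Insert this into (12) and absorb the term $|g_1|_*$. Together with (13), this proves (11).

Since $b_1\ge\Lambda k^*$, we can now fix $\Lambda$ so large that (11) implies

$$|g(k)|\le e^{-k^*}[g]\qquad(0\le k\le k^*+1,\ g\in\mathcal G_1\oplus\mathcal G_2). \tag{14}$$

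By (11) and a dimension count, some $g_0\in\mathcal G_1\oplus\mathcal G_2$ agrees with $f$ on $B_1\cup B_2$. We have $[g_0]=[f]\le C$. Put

$$\tilde f=f-g_0,\qquad B=B_1\cup B_2\cup\{k^*+1\}.$$

Because $k^*\ge M$, (6) and (14) show that on $A$ the magnitude of $\tilde f$ lies between one half and four times its prescribed value. Also $|\tilde f(k^*+1)|\ge c\beta^{k^*}$, since $\sin(k^*\theta-\varphi)$ is small and $\sin\theta\ne0$. Thus $\tilde f$ is nonzero at exactly one point of $B$.

To verify (9), write an element of $\mathcal G$ as $\alpha\tilde f+g$ with $g\in\mathcal G_1\oplus\mathcal G_2$, and suppose it is bounded by one on $B$. Then $[g]\le1$. Evaluation at $k^*+1$ gives $|\alpha|\le C\beta^{-k^*}$. Its $l_1$-norm on $A$ is therefore at most

$$(M+2)\big(e^{-k^*}+C\beta^{-k^*}\big)\le\tfrac14 .$$

Lemma 5(a) now applies to $\tilde f$, with $w(0)=1$, $w(1/2)=\sqrt2$ and $w(1)=\sqrt M$. It gives $K_N\ge c\sqrt M$. By lemma 4, the construction fits within the required diameter when $\log^*N\ge CM$. ∎

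It remains to treat zeros of $V_2$ on the unit circle.

*Proposition 5:* Let $V_2$ have zeros on the unit circle, the largest multiplicity among them being $r$. Then $K_N\ge cN^{r/(2r+1)}$ for large $N$.

*Proof:* Let $\zeta$ be such a zero of multiplicity $r$, and put $H=\lfloor N^{1/(2r+1)}\rfloor$. Take a fixed nonzero smooth function $\chi\ge0$ supported in $[0,1]$, and set

$$Q_0(t)=\chi(t/H)\operatorname{Re}\zeta^{-t}.$$

Since $\sum_kV_2(k)\zeta^kk^j=0$ for $j<r$, Taylor's formula gives $\|V_2Q_0\|_1\le CH^{1-r}$. On the other hand, $\|V_1Q_0\|_1\asymp\|Q_0\|_1\asymp H$.

Let $S\subset[0,N+m]$ consist of the block $[0,H+m]$ and $\asymp N$ further blocks $[L_i,L_i+m]$, with at least $n$ omitted points between successive blocks. Put $Q_1=\sum_i\lambda^{L_i}$. Then $\|V_1Q_1\|_1\asymp N$ and $\|V_2Q_1\|_\infty\le C$.

Let $\varepsilon$ be the sign pattern of $V_1(Q_0+Q_1)$ on $S$, taking $+1$ at zeros. Let $\varepsilon'$ be obtained by reversing its signs on the first block. Let $\xi,\xi'\in FY(S,0)$ represent the functionals $\langle\varepsilon,\sigma\rangle$ and $\langle\varepsilon',\sigma\rangle$. Then $P(S,\varepsilon)=P(S,0)-\xi\xi^T/\|\xi\|_2^2$, and likewise for $\varepsilon'$. Consequently

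$$\big\langle V_2Q_0,\big(P(S,\varepsilon')-P(S,\varepsilon)\big)V_2Q_1\big\rangle=\|V_1Q_0\|_1\|V_1Q_1\|_1\big(\|\xi\|_2^{-2}+\|\xi'\|_2^{-2}\big). \tag{15}$$

To bound $\|\xi\|_2$, let $U$ be the factor of $V_2$ containing its unit circle zeros. Then $\|F\sigma\|_2\asymp\|U\sigma\|_2$. The power series coefficients of $1/U$ are $O((1+t)^{r-1})$. Hence a sequence supported on a block of length $h$ satisfies

$$\|\sigma\|_1\le Ch^{r+1/2}\|U\sigma\|_2 .$$

Different blocks of $S$ have disjointly supported images under $U$. The Cauchy–Schwarz inequality thus gives $\|\xi\|_2^2\le C(H^{2r+1}+N)\le CN$.

The right side of (15) is therefore at least $cH$, while the left side is at most $CK_NH^{1-r}$. Hence $K_N\ge cH^r$. ∎

Propositions 1–5 and lemma 3 combine to give the main result.

*Proposition 6:* Let $V_1$ and $V_2$ be real monic polynomials, with all zeros of $V_1$ in the open unit disk. Count a zero at the origin as having a rational angle. For large $N$, the constant (2) behaves as follows.

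1. If $V_2$ has zeros on the unit circle, of largest multiplicity $r$, then
$$cN^{r/(2r+1)}\le\kappa_N\le C\sqrt N .$$

2. If $V_2$ has no zero on the unit circle and all zeros of $V_1$ have rational angles, then $\kappa_N\le C$.

3. If $V_2$ has no zero on the unit circle and some zero of $V_1$ has an irrational angle, then $\kappa_N\to\infty$. If in addition $V_1$ has algebraic coefficients, then
$$c(\log^*N)^{1/(8m^2)}\le\kappa_N=o\big(\sqrt{\log N}\big).$$
If $V_1$ is generic, whether or not its coefficients are algebraic, then
$$\kappa_N\asymp\sqrt{\log^*N}.$$

The untruncated problem has $\kappa_\infty<\infty$ exactly in case 2.

In cases 2 and 3 we have $\|Q-Q'\|_1\asymp\|V_2(Q-Q')\|_1$. The same estimates therefore hold for the sensitivity of the optimal Youla parameter. By the proof of proposition 1(b), all the lower bounds are realised by strictly feasible problems with polynomial data, whose truncated solutions also solve (1) exactly.

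## VI. Conclusions

The convergence of optimal values established in [13] can be strengthened to uniform $l_1$ stability of the solutions with respect to $T_2$ only in case 2 of proposition 6. In the other cases the obstruction belongs to the original problem, so a different approximation scheme cannot remove it. It appears for almost every $l_1$ channel with a non-real zero, however well damped that zero is. When the $H_2$ channel has no unit circle zero, the generic loss is only $\sqrt{\log^*N}$, up to a constant depending on the plant.

Two rates are left undetermined. These are the exact power in case 1, and the exact order in case 3 when $V_1$ is not generic. The $o(\sqrt{\log N})$ bound is ineffective, because it rests on lemma 1(c). Errors in $T_1$, and the constraint truncation of [13], have not been considered.

## REFERENCES

[1] A. Baker, *Transcendental Number Theory*, Cambridge University Press, Cambridge, 1975.

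[2] J.M. Combes and L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Communications in Mathematical Physics* 34 (1973) 251–270.

[3] S. Demko, Inverses of band matrices and local convergence of spline projections, *SIAM J. Numerical Analysis* 14 (1977) 616–619.

[4] N. Elia and M.A. Dahleh, Controller design with multiple objectives, *IEEE Trans. Automatic Control* 42 (1997) 596–613.

[5] J.-H. Evertse, On sums of $S$-units and linear recurrences, *Compositio Mathematica* 53 (1984) 225–244.

[6] B.A. Francis, *A Course in $H_\infty$ Control Theory*, Springer-Verlag, Berlin, 1987.

[7] M. Mignotte, T.N. Shorey and R. Tijdeman, The distance between terms of an algebraic recurrence sequence, *J. Reine und Angewandte Mathematik* 349 (1984) 63–76.

[8] M.V. Salapaka, M. Dahleh and P. Voulgaris, Mixed objective control synthesis: optimal $l_1/H_2$ control, *SIAM J. Control and Optimization* 35 (1997) 1672–1689.

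[9] M.V. Salapaka, M. Khammash and M. Dahleh, Solution of MIMO $H_2/l_1$ problem without zero interpolation, *SIAM J. Control and Optimization* 37 (1999) 1865–1873.

[10] W.M. Schmidt, The zero multiplicity of linear recurrence sequences, *Acta Mathematica* 182 (1999) 243–282.

[11] A. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, *Acta Mathematica* 187 (2001) 59–137.

[12] P. Voulgaris, Optimal $H_2/l_1$ control via duality theory, *IEEE Trans. Automatic Control* 40 (1995) 1881–1888.

[13] J. Wu, S. Chen and J. Chu, On the dual of a mixed $H_2/l_1$ optimisation problem, *International J. Automation and Computing* 3 (2006) 91–98.

[14] J. Wu and J. Chu, Approximation methods of scalar mixed $H_2/l_1$ problems for discrete-time systems, *IEEE Trans. Automatic Control* 44 (1999) 1869–1874.
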